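\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\add}{add}
\DeclareMathOperator{\del}{del}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\clamp}{clamp}
\newcommand{\eps}{\varepsilon}
\newcommand{\din}{d^{\mathrm{in}}}
\newcommand{\dout}{d^{\mathrm{out}}}
\newcommand{\hA}{\mathsf{A}}
\newcommand{\hB}{\mathsf{B}}
\newcommand{\hC}{\mathsf{C}}
\newcommand{\hD}{\mathsf{D}}

\title{Adding and Deleting Seats in the Stable Matching Problem:\\
A Simultaneous Optimum and Tight Thresholds for Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

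\begin{abstract}
\noindent We study how a planner who can both add and delete seats should change the firms' capacities so that prescribed worker-firm pairs appear in some stable matching. Gokhale, Narang, Singla and Vaish solved this problem for one pair, one kind of change and identical costs. For strict, responsive preferences, we make three contributions. First, for any set of pairs, we find in linear time a modification that \emph{simultaneously} adds the fewest seats and deletes the fewest seats, or report that no modification works. Second, for every finite menu of positive convex cost schedules, we determine the best constant approximation factor achievable in polynomial time, assuming $\mathrm{P}\neq\mathrm{NP}$. It is the ratio of the highest to the lowest price of a seat, taken for the worse of the two operations. Our algorithm attains it whenever it is finite. We also show that the problem with individual budgets stays NP-hard when the budgets may be exceeded by a factor of $n^{1-\eps}$, where $n$ is the number of firms. Lastly, we show that a subset of a given matching can be made stable at minimum total cost in polynomial time, whereas separate budgets for adding and deleting make this task NP-hard.
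\end{abstract}

\section{Introduction}

In the many-to-one stable matching problem, workers are assigned to firms with limited capacities so that no worker and firm would both gain by leaving the assignment for each other \citep{GS62}. In applications such as course allocation and school choice, the capacities are partly under the control of a planner. It is then natural to ask how small a change suffices to bring about a desired outcome.

\citet{GNSV24} studied this question for two objectives: placing a given pair in some stable matching, and making a subset of a given matching stable. Their Theorem~1 finds, in polynomial time, the fewest seats that must be \emph{added} to match a pair. Their Theorem~2 shows that the problem becomes NP-hard when each firm has its own budget. They proved analogous results for \emph{deleting} seats. They left three computational directions open: using both operations together, costs that differ across firms, and distributing the changes fairly.

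\subsection*{Our Contributions}

We address all three directions (see Table~\ref{tab:results}). Preferences are strict throughout, and firms are responsive unless stated otherwise.

\paragraph{Adding and deleting together.} One might expect that a planner can save additions by making more deletions. Theorem~\ref{thm:main} shows that there is no such trade-off. For any set of pairs that can be matched at all, one modification minimizes both quantities, and it can be found in linear time. The result holds, in polynomial time, even if the firms not directly involved with these pairs use more general choice rules, such as greedy choice under a matroid constraint.

\paragraph{Heterogeneous costs and fairness.} Our algorithm ignores costs and may concentrate all changes on a few firms. Even so, its guarantees are the best possible unless $\mathrm{P}=\mathrm{NP}$. For every finite menu of positive convex cost schedules, Theorem~\ref{thm:cost} gives the exact approximation threshold. For example, if each firm charges either $1$ or $2$ per added or deleted seat, the threshold is $2$. If fairness is measured by the $L^p$ norm of the change with $p>1$, the algorithm achieves the factor $n^{1-1/p}$, and this exponent is optimal (Corollary~\ref{cor:fair}). These lower bounds follow from one gap theorem (Theorem~\ref{thm:gap}). They hold for a single pair, even when each worker lists just two firms.

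\paragraph{Stabilizing a matching.} For the second objective, the situation is reversed (Theorem~\ref{thm:stab}). Firm-specific costs and individual budgets can be handled exactly, with both operations allowed, but separate budgets for the two operations cause NP-hardness.

\subsection*{Related Work}

\paragraph{Prescribed pairs.} \citet{BBHN21} showed that, in the one-to-one setting, matching a pair by deleting the fewest agents is tractable, while doing so by adding agents is NP-hard. \citet{CS25} extended the positive result to stable roommates. After \citet{GNSV24}, the closest work is that of \citet{RNN25}. They minimize the total capacity \emph{increase} needed to place a set of pairs in a strongly stable matching, allowing ties in the firms' lists. Thus, the add-only, responsive case of Theorem~\ref{thm:main} is known. The new parts are the simultaneous treatment of deletions and the more general choice rules. We do not treat ties. Truncating the lists of ``distracting'' agents, and letting a firm temporarily exceed its capacity, are ideas from these papers.

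\paragraph{Costs and other objectives.} \citet{BCLT22} and \citet{CC23} proved hardness results for capacity modification aimed at improving the workers' ranks or matching every worker. For the latter goal with costs, \citet{BLNR25} showed that the largest cost at a firm can be minimized efficiently, while the total cost admits no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$. \citet{RNN25} proved inapproximability for restoring strong stability when costs are zero or one. These results concern other objectives and do not determine how approximability depends on the range of prices.

\paragraph{Techniques.} Lemma~\ref{lem:count} is the counting argument behind rural hospitals theorems for size-monotone choice \citep{A02,HM05}. Our reduction routes vacancy chains \citep{BRR97} through a network, in the spirit of the connection between stable matchings and circuits without fan-out \citep{MS92}. The cut construction in Theorem~\ref{thm:stab} is standard \citep{P76,I03}.

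\section{Preliminaries}

\paragraph{Problem instance.} There is a set $F$ of $n$ firms and a set $W$ of workers. Firm $f$ has an integer capacity $c_f\ge 0$. Every agent has a strict preference list, and we keep only mutually acceptable pairs. Let $\rank_f(w)\geq 1$ be the position of $w$ on the list of $f$. A \emph{matching} $\mu$ assigns each worker either to a firm on its list or to $\emptyset$, which it likes least. The set of workers assigned to $f$ is $\mu(f)$. We write $[k]=\{1,\dots,k\}$, $z^+=\max\{z,0\}$, $z^-=\max\{-z,0\}$, and $\clamp(z;a,b)=\max\{a,\min\{z,b\}\}$ for $a\le b$.

\paragraph{Choice rules.} With capacity $q$, firm $f$ chooses a set $\Ch_f^q(X)\subseteq X$ of at most $q$ workers from any subset $X$ of its list. The firm is \emph{responsive} if it chooses the best $\min\{q,|X|\}$ members of $X$. More generally, it is \emph{admissible} if for all $q$ and $X\subseteq Y$:
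\begin{itemize}
\item[(S)] $\Ch_f^q(Y)\cap X\subseteq \Ch_f^q(X)$ (substitutability);
\item[(M)] $|\Ch_f^q(X)|\le|\Ch_f^q(Y)|$ (size monotonicity);
\item[(C)] $\Ch_f^q(X)\subseteq\Ch_f^{q+1}(X)$, and these sets differ by at most one worker.
\end{itemize}
For instance, a firm that selects greedily under a matroid constraint and stops after $q$ workers is admissible. Such general rules are accessed through an oracle.

\paragraph{Stability.} The \emph{pool} $A_f(\mu)$ consists of the workers on the list of $f$ who weakly prefer $f$ to their assignment in $\mu$. The matching $\mu$ is \emph{stable} for capacities $c$ if
\[
\mu(f)=\Ch_f^{c_f}(A_f(\mu))\qquad\text{for every } f\in F.
\]
For responsive firms, this says exactly that capacities are respected and there is no blocking pair.

\paragraph{Modifications.} A \emph{modification} is a vector $x\in\mathbb{Z}^F$ with $c+x\ge0$. For $G\subseteq F$, let $\add_G(x)=\sum_{f\in G}x_f^+$ and $\del_G(x)=\sum_{f\in G}x_f^-$. We omit the subscript when $G=F$.

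\paragraph{Prescribed pairs.} Let $R$ be a set of acceptable worker-firm pairs in which no worker occurs twice. A modification $x$ is a \emph{solution} if some matching that is stable for $c+x$ contains $R$. A firm is a \emph{target} if it occurs in $R$. It is \emph{distracting} if some worker occurring in $R$ prefers it to that worker's prescribed firm. A firm is \emph{involved} if it is a target or distracting (or both).

\section{Warmup: Where Should the Seats Change?}

The two operations together can achieve what neither achieves alone.

\begin{example}[Both operations may be needed]\label{ex:both}
Let firms $f$ and $g$ have one seat each, and consider the lists
\[
w^*: g\succ f,\qquad w: f,\qquad f: w\succ w^*,\qquad g: w^*.
\]
To match $(w^*,f)$, the seat of $g$ must be deleted, since otherwise $w^*$ and $g$ block. Firm $f$ must also gain a seat, since otherwise $w$ and $f$ block. These two changes suffice.
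\end{example}

Changes at uninvolved firms can sometimes replace changes at involved ones.

\begin{example}[A seat elsewhere can be equally effective]\label{ex:else}
Extend Example~\ref{ex:both} by a firm $h$ with no seats that lists only $w$, and let $w$ prefer $h$ to $f$. The new seat can now be given to $h$ instead of $f$. It draws $w$ away and leaves a vacancy at $f$ for $w^*$.
\end{example}

We will see that such indirect changes never save seats. They can save money, however, and finding them is hard.

\section{Computational Results}

Table~\ref{tab:results} lists the results of this section. We start with the following problem.

\begin{center}\small
\begin{tabular}{lp{0.76\linewidth}}
\toprule
\multicolumn{2}{c}{\textsc{Modify Capacity To Match Pairs}}\\
\midrule
\textbf{Given:} & An instance, a set $R$ of pairs, and budgets $\ell,\ell_{\mathrm{add}},\ell_{\mathrm{del}}$.\\
\textbf{Question:} & Is there a solution $x$ with $\|x\|_1\le\ell$, $\add(x)\le\ell_{\mathrm{add}}$ and $\del(x)\le\ell_{\mathrm{del}}$?\\
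\bottomrule
\end{tabular}
\end{center}
Theorem~1 of \citet{GNSV24} is the case $|R|=1$ and $\ell_{\mathrm{del}}=0$.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & \textbf{Match the pairs} & \textbf{Stabilize} [Theorem~\ref{thm:stab}]\\
\midrule
One global budget & Linear time [Theorem~\ref{thm:main}] & Poly time\\
Separate add/delete budgets & Linear time [Theorem~\ref{thm:main}] & NP-hard\\
Individual budgets & NP-hard with slack $n^{1-\eps}$ [Corollary~\ref{cor:fair}] & Poly time\\
Positive convex costs & Threshold $\rho(\Gamma)$ [Theorem~\ref{thm:cost}] & Poly time\\
\bottomrule
\end{tabular}
\caption{Results for responsive firms when seats can be both added and deleted. Here $\rho(\Gamma)$ is the spread of prices in the finite menu $\Gamma$ of cost schedules.}
\label{tab:results}
\end{table}

\subsection*{Modifying Capacity to Match Pairs: Unbudgeted}

\paragraph{Algorithm overview.} The set $R$ determines how far down its list a firm must be willing to hire, and where it has to stop. Define
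\begin{align*}
a_f&=\max\{\rank_f(w):(w,f)\in R\},\\
b_f&=\min\{\rank_f(w)-1:(w,g)\in R,\ f\succ_w g\},
\end{align*}
where $a_f=0$ if $f$ is not a target and $b_f=\infty$ if $f$ is not distracting. When $f$ is clear from context, $X_{\le k}$ denotes the members of $X$ of rank at most $k$.

Each involved firm stays as close to its capacity as these two limits permit. Formally, if $f$ is involved and $a_f\le b_f$, let $\Ch_f^*(X)$ be the initial segment of $X$, in the order of $f$, of size
\[
\clamp\bigl(c_f;\,|X_{\le a_f}|,\,|X_{\le b_f}|\bigr).
\]
This size is monotone in $X$, which gives (M). A worker in $X$ is chosen exactly when its rank is at most $a_f$, or its rank is at most $b_f$ and fewer than $c_f$ members of $X$ precede it. This gives (S). For an uninvolved firm, let $\Ch_f^*=\Ch_f^{c_f}$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item If $a_f>b_f$ for some $f$, report that there is no solution.
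\item Run worker-proposing deferred acceptance, where each firm $f$ holds $\Ch_f^*(X)$ and $X$ is the set of workers who have proposed to it so far. Let $\mu$ be the outcome.
\item Set $x_f^*=|\mu(f)|-c_f$ if $|\mu(f)|>c_f$ or $f$ is distracting, and $x_f^*=0$ otherwise. Return $x^*$ and $\mu$.
\end{enumerate}

In this subsection, involved firms are responsive and all other firms are admissible. The first lemma justifies Step~1.

\begin{lemma}\label{lem:window}
Let $\nu\supseteq R$ be stable for $c+x$, let $f$ be involved, and let $B=A_f(\nu)$. Then $B_{\le a_f}\subseteq\nu(f)\subseteq B_{\le b_f}$ and $a_f\le b_f$. If $f$ is distracting, then $|\nu(f)|=c_f+x_f$.
\end{lemma}
\begin{proof}
The set $\nu(f)$ is the initial segment of $B$ of size $\min\{c_f+x_f,|B|\}$. If $f$ is a target, this segment contains the worker of rank $a_f$. If $f$ is distracting, the worker of rank $b_f+1$ lies in $B$ but not in the segment. All claims follow.
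\end{proof}

\begin{lemma}\label{lem:feasible}
If Algorithm~1 passes Step~1, then $\mu(f)=\Ch_f^*(A_f(\mu))$ for every $f$. Moreover, $\mu$ contains $R$ and is stable for $c+x^*$.
\end{lemma}
\begin{proof}
By (S), a firm never chooses a worker it has already rejected, so Step~2 is well defined. At termination, the workers who have proposed to $f$ are exactly those in $A_f(\mu)$. This proves the first claim.

Let $(w,f)\in R$. Every firm $g$ that $w$ prefers to $f$ has $\rank_g(w)>b_g$ and so does not hold $w$. Hence $w\in A_f(\mu)$. Since $\rank_f(w)\le a_f$, we get $w\in\mu(f)$.

An uninvolved firm has $x_f^*=0$, so its stability condition holds. For an involved firm, $\mu(f)$ is an initial segment of its pool, so the condition holds if $c_f+x_f^*=|\mu(f)|$. In the remaining case, $b_f=\infty$ and $|\mu(f)|<c_f=c_f+x_f^*$. Then $\mu(f)$ is the entire pool, and the condition holds again.
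\end{proof}

To prove optimality, we will compare the choices of a firm from two different pools.

\begin{lemma}\label{lem:count}
Let $\Ch$ satisfy \textup{(S)} and \textup{(M)}. If $Y\cap P\subseteq X$ and $X\setminus P\subseteq Y$, then $|\Ch(Y)\cap P|\le|\Ch(X)\cap P|$.
\end{lemma}
\begin{proof}
Let $Z=\Ch(X\cup Y)$. We have $Z\cap P\subseteq X$ and $Z\setminus P\subseteq Y$. By (S), $Z\cap P\subseteq\Ch(X)\cap P$ and $Z\setminus P\subseteq\Ch(Y)\setminus P$. By (M), $|\Ch(Y)|\le|Z|\le|\Ch(X)\cap P|+|\Ch(Y)\setminus P|$, which is the claim.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that the involved firms are responsive and all other firms are admissible. In polynomial time, Algorithm~1 either correctly reports that no solution exists or returns a solution $x^*$ such that
\[
\add(x^*)\le\add(x)\quad\text{and}\quad\del(x^*)\le\del(x)\qquad\text{for every solution }x.
\]
If all firms are responsive, it can be implemented in linear time.
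\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:window} and~\ref{lem:feasible}, the algorithm returns a solution whenever one exists. Let $x$ be any solution, and let $\nu\supseteq R$ be stable for $c+x$. For a firm $f$, write $A=A_f(\mu)$ and $B=A_f(\nu)$. We first note that
\begin{equation}\label{eq:close}
|\nu(f)\setminus\Ch_f^*(B)|\le x_f^+
\qquad\text{and}\qquad
|\Ch_f^*(B)\setminus\nu(f)|\le x_f^-.
\end{equation}
For an uninvolved firm, this follows from (C). For an involved firm, both sets are initial segments of $B$, and Lemma~\ref{lem:window} gives $|\nu(f)|=\clamp(c_f+x_f;|B_{\le a_f}|,|B_{\le b_f}|)$. The size of $\Ch_f^*(B)$ is the same expression with $x_f$ replaced by $0$. Since $\clamp$ is nondecreasing and $1$-Lipschitz in its first argument, \eqref{eq:close} follows.

\paragraph{Added seats.} Let $P$ be the set of workers who strictly prefer $\nu$ to $\mu$. Then $B\cap P\subseteq A$ and $A\setminus P\subseteq B$. We claim that
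\begin{equation}\label{eq:add}
|\nu(f)\cap P|-|\mu(f)\cap P|\le x_f^+-(x_f^*)^+.
\end{equation}
If $x_f^*\le0$, then \eqref{eq:close} and Lemma~\ref{lem:count} give
\[
|\nu(f)\cap P|\le|\Ch_f^*(B)\cap P|+x_f^+\le|\Ch_f^*(A)\cap P|+x_f^+=|\mu(f)\cap P|+x_f^+.
\]
If $x_f^*>0$, then $f$ is involved and $\mu(f)=A_{\le a_f}$. By Lemma~\ref{lem:window}, $\mu(f)\setminus P\subseteq B_{\le a_f}\setminus P\subseteq\nu(f)\setminus P$. The left side of \eqref{eq:add} is therefore at most $|\nu(f)|-|\mu(f)|\le x_f-x_f^*$, which proves the claim.

Every worker in $P$ is matched in $\nu$. Hence the left sides of \eqref{eq:add} have a nonnegative sum over all firms, and $\add(x^*)\le\add(x)$.

\paragraph{Deleted seats.} Let $Q$ be the set of workers who strictly prefer $\mu$ to $\nu$. Then $A\cap Q\subseteq B$ and $B\setminus Q\subseteq A$. We claim that
\begin{equation}\label{eq:del}
|\mu(f)\cap Q|-|\nu(f)\cap Q|\le x_f^--(x_f^*)^-.
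\end{equation}
If $x_f^*\ge0$, then Lemma~\ref{lem:count} and \eqref{eq:close} give $|\mu(f)\cap Q|\le|\Ch_f^*(B)\cap Q|\le|\nu(f)\cap Q|+x_f^-$. If $x_f^*<0$, then $f$ is distracting and $\mu(f)=A_{\le b_f}$. By Lemma~\ref{lem:window}, $\nu(f)\setminus Q\subseteq\mu(f)\setminus Q$ and $|\nu(f)|=c_f+x_f$. The left side of \eqref{eq:del} is therefore at most $|\mu(f)|-|\nu(f)|=x_f^*-x_f$, which proves the claim. Every worker in $Q$ is matched in $\mu$, so summing over the firms gives $\del(x^*)\le\del(x)$.

\paragraph{Running time.} There is at most one proposal per acceptable pair, and each requires one evaluation of a choice rule. A responsive firm can instead maintain a threshold $\theta_f$, initially the smaller of $b_f$ and the length of its list. It holds all proposers of rank at most $\theta_f$, and decrements $\theta_f$ while it holds more than $c_f$ workers and $\theta_f>a_f$. After each update, it holds more than $c_f$ workers only if $\theta_f=a_f$, and fewer only if $\theta_f$ has never moved. It thus implements $\Ch_f^*$, and its total work is linear in the length of its list.
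\end{proof}

To solve \textsc{Modify Capacity To Match Pairs}, it now suffices to check $x^*$ against the three budgets.

\subsection*{Modifying Capacity to Match a Pair: Budgeted}

Example~\ref{ex:else} suggests spreading the changes over many firms. The next theorem shows that this is hard in a strong sense. Even when a perfectly spread solution exists, it is NP-hard to avoid making almost as many changes inside a small set of firms.

\begin{theorem}\label{thm:gap}
Fix $\eps\in(0,1/2)$. Suppose we are given an instance with responsive firms and $|R|=1$, a nonempty set $H\subseteq F$, and an integer $\delta\le n$ with $|H|\,n^{1-\eps}\le\eps\delta$. It is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \textup{\textsc{Yes}:} There are $\delta$ firms outside $H$ such that adding one seat to each is a solution.
\item \textup{\textsc{No}:} Every solution $x$ satisfies
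\[
\add_H(x)+\eps\add_{F\setminus H}(x)\ge(1-\eps)\delta
\quad\text{and}\quad
\add_H(x)+\del_H(x)\ge(1-\eps)\delta.
\]
\end{itemize}
The same holds with adding and deleting interchanged. Both statements hold when every worker lists two firms and all workers follow a common order of the firms.
\end{theorem}

We first describe a routing process that stable matchings can simulate. A \emph{network} is an acyclic directed multigraph with exactly two sinks $t_1,t_2$, in which the outgoing arcs of each node are ordered. Write $\din$ and $\dout$ for the degrees, and let $\delta=\din(t_1)$. Given an integer $y_h$ for each node $h$, process the non-sinks in topological order. If $I(h)$ incoming arcs of $h$ are \emph{active}, then $h$ activates its first
\begin{equation}\label{eq:route}
O(h)=\clamp\bigl(I(h)+y_h;\,0,\,\dout(h)\bigr)
\end{equation}
outgoing arcs. The vector $y$ is \emph{successful} if $I(t_1)+y_{t_1}\ge\delta$ and $I(t_2)+y_{t_2}\le0$.

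\begin{lemma}\label{lem:network}
From a network, one can construct in polynomial time two instances with $|R|=1$ whose firms are the nodes. A modification $x$ is a solution of the first if and only if $y=x$ is successful, and of the second if and only if $y=-x$ is successful. In both instances, the firms are responsive and every worker lists two firms according to a common order.
\end{lemma}
\begin{proof}
Create one worker for each arc, who lists its tail first and its head second. One more worker $w^*$ lists the two sinks. Every firm ranks its incoming arcs first, in any order. A non-sink then ranks its outgoing arcs, and a sink ranks $w^*$ last. The workers' lists agree with a topological order. The pool of a firm consists of the workers on its list not taken by earlier firms. Hence, for any capacities, there is a unique stable matching, obtained by letting the firms choose in this order.

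\paragraph{First instance.} Firms rank their outgoing arcs in the given order. Let $w^*$ prefer $t_2$ to $t_1$, and let $R=\{(w^*,t_1)\}$. Set $c_{t_1}=1$ and $c_h=\din(h)$ for all other nodes. Put $y=x$, and call an arc active if its worker is matched to its tail.

A non-sink $h$ has $\din(h)+y_h$ seats. Its pool consists of $\din(h)-I(h)$ incoming arcs followed by all its outgoing arcs. It therefore takes the first $O(h)$ outgoing arcs, as in \eqref{eq:route}. By the same count, $t_2$ rejects $w^*$ exactly when $I(t_2)+y_{t_2}\le0$. In that case, $t_1$ takes $w^*$ exactly when $1+y_{t_1}\ge\delta-I(t_1)+1$.

\paragraph{Second instance.} Firms rank their outgoing arcs in reverse order. Let $w^*$ prefer $t_1$ to $t_2$, and let $R=\{(w^*,t_2)\}$. Set $c_{t_1}=\delta$, $c_{t_2}=1$ and $c_h=\dout(h)$ for the non-sinks. Put $y=-x$, and call an arc active if its worker is \emph{not} matched to its tail.

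A non-sink $h$ has $\dout(h)-y_h$ seats. Its pool consists of $I(h)$ incoming arcs followed by all its outgoing arcs. It therefore rejects its worst $O(h)$ outgoing arcs, which are the first $O(h)$ in the network order. Firm $t_1$ rejects $w^*$ exactly when $\delta-y_{t_1}\le I(t_1)$. In that case, $t_2$ takes $w^*$ exactly when $1-y_{t_2}\ge I(t_2)+1$.
\end{proof}

We reduce from \textsc{Label Cover}. An instance is a bipartite multigraph $(U,V,E)$ without isolated vertices, together with a map $\pi_e:[K]\to[K]$ for every edge. A labeling $\lambda:U\cup V\to[K]$ \emph{satisfies} the edge $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$.

\begin{proposition}[\citealp{ALMSS98,R98}]\label{prop:lc}
For every $\eta>0$, there is a $K$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most $\eta|E|$ edges.
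\end{proposition}

In the network below, a seat acts as a vote for a label of a vertex in $U$. Votes are spread evenly over the incident edges. For each vertex of $V$, the number of votes that reach $t_1$ is at most about the number cast for its most popular label.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $L=\lceil4/\eps\rceil$, and apply Proposition~\ref{prop:lc} with $\eta=1/L^2$. Write $d_u$ and $d_v$ for the degrees in the \textsc{Label Cover} graph.

\paragraph{Construction.} The set $H$ consists of $t_1$, $t_2$ and the nodes
\[
\hA(u,i),\quad\hB(e,j),\quad\hC(v,j),\quad\hD(v,k)
\qquad(u\in U,\ e\in E,\ v\in V,\ i,j\in[K],\ k\in[L]).
\]
Let $T=(L(K+1)|H|)^L$ and $M_v=Td_v/L$. The arcs, in order, are as follows.
\begin{itemize}
\item For each $(u,i)$, there are $Td_u$ new nodes called \emph{feeders}, each with a single arc to $\hA(u,i)$.
\item The arcs of $\hA(u,i)$ form $T$ consecutive rounds. Each round has one arc to $\hB(e,\pi_e(i))$ for every edge $e$ at $u$.
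\item For $e=(u,v)$, the node $\hB(e,j)$ has $T$ arcs to $\hC(v,j)$.
\item The node $\hC(v,j)$ has $M_v$ arcs to $\hD(v,1)$, then $M_v$ arcs to $\hD(v,2)$, and so on up to $\hD(v,L)$.
\item The node $\hD(v,k)$ has $M_v$ arcs to $t_1$.
\end{itemize}
Finally, append arcs to $t_2$ at each non-sink $h$ until $\dout(h)\ge\din(h)$.

The network has polynomial size for fixed $\eps$. We have $\delta=T|E|$ and $n=K\delta+|H|$, so $\delta\le n\le(K+1)\delta$. Since $\delta^\eps\ge T^{1/L}=L(K+1)|H|$, we obtain $|H|n^{1-\eps}\le|H|(K+1)\delta^{1-\eps}\le\eps\delta$. By Lemma~\ref{lem:network}, it suffices to establish the two cases for successful vectors $y$.

\paragraph{Completeness.} Suppose that $\lambda$ satisfies every edge. Set $y=1$ on the $\delta$ feeders of the nodes $\hA(u,\lambda(u))$, and $y=0$ elsewhere. For each edge $e=(u,v)$, the node $\hB(e,\lambda(v))$ receives $T$ active arcs. Hence each $\hC(v,\lambda(v))$ receives $Td_v$, and each $\hD(v,k)$ receives $M_v$. No other $\hB$- or $\hC$-node receives any. Thus $I(t_1)=\delta$ and $I(t_2)=0$, so $y$ is successful. Feeders have one seat in the second instance, so $-y$ is a valid modification there.

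\paragraph{Soundness.} Suppose that no labeling satisfies more than $|E|/L^2$ edges, and let $y$ be successful. Let $S\le\add_{F\setminus H}(y)$ be the number of active arcs leaving feeders, and let $H_\hA$ be the set of $\hA$-nodes. Since $\dout(h)\ge\din(h)$, every non-sink satisfies
\begin{equation}\label{eq:flow}
I(h)-y_h^-\le O(h)\le I(h)+y_h^+.
\end{equation}
For each $v\in V$, choose $j_v$ to maximize $O(\hC(v,j))$, and call this maximum $z_v$. Only the nodes $\hD(v,k)$ with $k\le\lceil z_v/M_v\rceil$ can receive active arcs. Together, these nodes have at most $z_v+M_v$ arcs to $t_1$. Each other node $h=\hD(v,k)$ activates at most $y_h^+$ arcs.

For $e=(u,v)$, let $\Phi_e=\min\{T,I(\hB(e,j_v))\}$. By \eqref{eq:flow},
\[
z_v\le y^+_{\hC(v,j_v)}+\sum_{e\ni v}\bigl(\Phi_e+y^+_{\hB(e,j_v)}\bigr).
\]
Summing over $v$ and using $\sum_vM_v=\delta/L$, we get
\begin{equation}\label{eq:phi}
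\delta\le I(t_1)+y_{t_1}\le\sum_{e\in E}\Phi_e+\frac{\delta}{L}+\add_{H\setminus H_\hA}(y).
\end{equation}

For $u\in U$, let $\sigma_u$ be the largest fraction, over labels $i$, of the edges $e=(u,v)$ at $u$ with $\pi_e(i)=j_v$. The maximizing labels and the labels $j_v$ form a labeling, so $\sum_u\sigma_ud_u\le|E|/L^2$. The vertices with $\sigma_u>1/L$ thus have total degree at most $|E|/L$. Their edges contribute at most $\delta/L$ to $\sum_e\Phi_e$.

Now let $\sigma_u\le1/L$. Because its arcs come in rounds, $\hA(u,i)$ activates at most $O(\hA(u,i))/d_u+1$ arcs for each edge at $u$. Therefore
\[
\sum_{e\ni u}\Phi_e\le\sum_{i\in[K]}\sigma_ud_u\Bigl(\frac{O(\hA(u,i))}{d_u}+1\Bigr)
\le\frac1L\sum_{i\in[K]}O(\hA(u,i))+Kd_u.
\]
By \eqref{eq:flow}, $\sum_{u,i}O(\hA(u,i))\le S+\add_{H_\hA}(y)$. Also, $K|E|\le\delta/L$ because $T\ge KL$. Substituting these bounds into \eqref{eq:phi} yields
\begin{equation}\label{eq:first}
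\add_H(y)+S/L\ge(1-3/L)\delta.
\end{equation}
This implies the first inequality of the \textsc{No} case.

For the second, sum the left inequality of \eqref{eq:flow} over the non-sinks in $H$. The active arcs between these nodes cancel, which leaves
\[
S\le I(t_1)+I(t_2)+\del_{H\setminus\{t_1,t_2\}}(y)\le\delta+\del_H(y).
\]
Here we used $I(t_1)\le\delta$ and $I(t_2)\le y_{t_2}^-$. Together with \eqref{eq:first}, this gives $\add_H(y)+\del_H(y)\ge(1-4/L)\delta\ge(1-\eps)\delta$.
\end{proof}

Part (a) of the next result strengthens the NP-hardness of both budgeted pair-matching problems of \citet{GNSV24}.

\begin{corollary}\label{cor:fair}
Let the firms be responsive, and fix $\eps\in(0,1/2)$.
\begin{enumerate}
\item[(a)] For $|R|=1$, it is NP-hard to distinguish instances with a solution in $\{0,1\}^F$ from instances in which every solution changes some capacity by more than $n^{1-\eps}$. The same holds with $\{0,-1\}^F$ in place of $\{0,1\}^F$.
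\item[(b)] For fixed $p\in(1,\infty]$, Algorithm~1 approximates the minimum of $\|x\|_p$ over all solutions within a factor of $n^{1-1/p}$. If $\eps<1-1/p$, then achieving the factor $n^{1-1/p-\eps}$ is NP-hard.
\end{enumerate}
\end{corollary}
\begin{proof}
In the \textsc{No} case, every solution has $\|x\|_p\ge\|x\|_\infty\ge(1-\eps)\delta/|H|>n^{1-\eps}$. The solution in the \textsc{Yes} case has norm at most $n^{1/p}$. This proves both hardness claims. By Theorem~\ref{thm:main}, every solution $x$ satisfies $\|x^*\|_p\le\|x^*\|_1\le\|x\|_1\le n^{1-1/p}\|x\|_p$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} needs some restriction on the involved firms, unless $\mathrm{P}=\mathrm{NP}$. In the adding version of Theorem~\ref{thm:gap}, let each $h\in H$ choose its best $\min\{q,c_h,|X|\}$ workers from $X$ at capacity $q$. This rule is admissible, and it makes seats added in $H$ useless. The \textsc{Yes} case still needs at most $\delta$ added seats, while the \textsc{No} case needs at least $(1-\eps)\delta/\eps$.
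\end{remark}

\subsection*{Modifying Capacity to Match Pairs: Heterogeneous Costs}

A \emph{positive convex schedule} is a convex function $\varphi:\mathbb{Z}\to\mathbb{Q}\cup\{\infty\}$ with $\varphi(0)=0$ and $\varphi(k)>0$ for $k\ne0$. Fix a finite, nonempty \emph{menu} $\Gamma$ of such schedules. The input assigns a schedule $\varphi_f\in\Gamma$ to each firm, and the goal is to find a solution that minimizes $\sum_f\varphi_f(x_f)$. This covers firm-specific prices, rising marginal costs and, through infinite values, individual budgets. Define
\[
\alpha_\pm=\min_{\varphi\in\Gamma}\varphi(\pm1),\qquad
\beta_\pm=\sup_{\varphi\in\Gamma,\ k\ge1}\frac{\varphi(\pm k)}{k},\qquad
\rho(\Gamma)=\max\Bigl\{\frac{\beta_+}{\alpha_+},\frac{\beta_-}{\alpha_-}\Bigr\}.
\]
We read $\infty/\infty$ as $1$. This case arises when an operation is forbidden at every firm.

\begin{theorem}\label{thm:cost}
Let $\Gamma$ be a finite menu of positive convex schedules, and let the firms be responsive.
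\begin{enumerate}
\item[(a)] If $\rho(\Gamma)<\infty$, then Algorithm~1 is a $\rho(\Gamma)$-approximation.
\item[(b)] For every constant $r$ with $1\le r<\rho(\Gamma)$, approximation within a factor of $r$ is NP-hard. This holds even if $|R|=1$ and every worker lists two firms according to a common order.
\end{enumerate}
In particular, if $\mathrm{P}\ne\mathrm{NP}$, a cheapest solution can be found in polynomial time if and only if $\rho(\Gamma)=1$.
\end{theorem}
\begin{proof}
By convexity, $\varphi(k)/k$ and $\varphi(-k)/k$ are nondecreasing for $k\ge1$.

(a) Any solution $x$ costs at least $\alpha_+\add(x)+\alpha_-\del(x)$, where $\infty\cdot0=0$. The solution $x^*$ costs at most $\beta_+\add(x^*)+\beta_-\del(x^*)$. Apply Theorem~\ref{thm:main} to each of the two terms.

(b) Suppose that $\beta_+/\alpha_+>r$. The other case is the same, using the deleting version of Theorem~\ref{thm:gap}. The number $\alpha=\alpha_+$ is finite. Choose a number $\beta$ with $r\alpha<\beta<\beta_+$, and then $\psi\in\Gamma$ and $k_0\ge1$ with $\psi(k_0)\ge\beta k_0$. It follows that $\psi(k)\ge\beta(k^+-k_0)$ for all integers $k$. Choose $\eps\in(0,1/2)$ so small that $\eps\beta\le\alpha$ and $(1-\eps-k_0\eps)\beta>r\alpha$.

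Take an instance from Theorem~\ref{thm:gap}. Give the firms in $H$ the schedule $\psi$, and give all other firms a schedule with $\varphi(1)=\alpha$. In the \textsc{Yes} case, some solution costs $\alpha\delta$. In the \textsc{No} case, since $|H|\le\eps\delta$, every solution costs at least
\[
\beta\bigl(\add_H(x)-k_0|H|\bigr)+\alpha\add_{F\setminus H}(x)
\ge\beta(1-\eps-k_0\eps)\delta>r\alpha\delta.\qedhere
\]
\end{proof}

\subsection*{Modifying Capacity to Stabilize a Matching}

We now turn to the second objective. Given a matching $\mu^*$, which need not respect $c$, a modification $x$ \emph{stabilizes} $\mu^*$ if some subset of $\mu^*$ is stable for $c+x$. \citet{GNSV24} gave polynomial-time algorithms for unit costs and one operation at a time. We allow each firm any cost function $\varphi_f:\mathbb{Z}\to\mathbb{Q}_{\ge0}\cup\{\infty\}$ that can be evaluated in polynomial time and does not decrease as its argument moves away from $0$ in either direction. Convexity is not required.

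\begin{theorem}\label{thm:stab}
For responsive firms with such cost functions, a cheapest modification that stabilizes $\mu^*$ can be found in polynomial time, or it can be determined that none has finite cost. By contrast, deciding whether $\mu^*$ can be stabilized with $\add(x)\le\ell_{\mathrm{add}}$ and $\del(x)\le\ell_{\mathrm{del}}$ is NP-hard.
\end{theorem}
\begin{proof}
Write $q=c+x$, and list $\mu^*(f)$ as $w_{f,1}\succ_f\dots\succ_fw_{f,k_f}$. A stable subset of $\mu^*$ must keep every $w_{f,i}$ with $i\le q_f$, since this worker would otherwise be unmatched and block with $f$. Hence the only candidate gives each firm $f$ its first $\min\{q_f,k_f\}$ workers. No pair of $\mu^*$ blocks this candidate.

Consider an acceptable pair $(w,f)\notin\mu^*$, and let $i-1$ be the number of workers in $\mu^*(f)$ that $f$ prefers to $w$. In the candidate, $f$ is willing to take $w$ exactly when $q_f\ge i$. The pair therefore does not block exactly when
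\begin{equation}\label{eq:imp}
\begin{cases}
q_f<i&\text{if }f\succ_w\mu^*(w),\\
q_f\ge i\ \Longrightarrow\ q_g\ge j&\text{if }w=w_{g,j}\text{ and }g\succ_wf.
\end{cases}
\end{equation}

\paragraph{Algorithm.} These conditions depend only on the \emph{levels} $\min\{q_f,k_f+1\}$. Level $i\le k_f$ costs $\varphi_f(i-c_f)$, and the cheapest way to attain level $k_f+1$ costs $\varphi_f((k_f+1-c_f)^+)$.

For each firm, create a directed path $s=(f,0),(f,1),\dots,(f,k_f+2)=t$, with $s$ and $t$ shared by all paths. Give the arc leaving $(f,i)$ on this path the cost of level $i$, and add a reverse arc of infinite weight. A finite $s$-$t$ cut crosses each path once. It thus selects a level for each firm, and $(f,i)$ lies on the source side exactly when this level is at least $i$. For each condition in \eqref{eq:imp}, add an arc of infinite weight from $(f,i)$ to $t$ or to $(g,j)$, respectively. Finite cuts now correspond to the finite-cost choices of levels that satisfy \eqref{eq:imp}, with equal cost. One minimum cut computation solves the problem.

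\paragraph{Hardness.} We reduce from \textsc{Clique}, given by a graph $(V,E)$ and an integer $k\ge2$ with $\binom k2\le|E|$. For each vertex $v$, create a firm $f_v$ with no seats that lists only $w_v$. For each edge $e=uv$, create a firm $f_e$ with one seat and the list $w_u\succ w_v\succ w_e$. Worker $w_v$ ranks $f_v$ first, followed by the firms of the edges at $v$, and $w_e$ lists only $f_e$. Let $\mu^*$ consist of all pairs $(w_v,f_v)$ and $(w_e,f_e)$.

Conditions \eqref{eq:imp} say precisely that an edge firm can have a seat only if the firms of both endpoints have one. Set $\ell_{\mathrm{add}}=k$ and $\ell_{\mathrm{del}}=|E|-\binom k2$. These budgets suffice exactly when some set of at most $k$ vertices spans at least $\binom k2$ edges, that is, when there is a $k$-clique.
\end{proof}

\section{Concluding Remarks}

For matching prescribed pairs, one run of deferred acceptance minimizes the numbers of added and deleted seats at once. With responsive firms and a finite menu of positive convex costs, no polynomial-time algorithm has a better constant-factor guarantee unless $\mathrm{P}=\mathrm{NP}$. For stabilizing a matching, heterogeneous costs are tractable, and the difficulty lies in trading additions against deletions.

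\paragraph{Future Work.} Theorem~\ref{thm:cost} does not cover nonconvex schedules, such as fixed charges or volume discounts. Also, Theorem~\ref{thm:main} places the pairs in \emph{some} stable matching. Our hard instances have a unique stable matching for every capacity vector, so the lower bounds for matching pairs apply under any stable matching algorithm. We do not know how many seats are needed when the pairs must appear in the worker-optimal stable matching.

\end{document}
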